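\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}

\title{ON THE STABILIZABILITY OF A MAGNETICALLY ACTUATED SATELLITE IN AN EQUATORIAL ORBIT BY TIME-INVARIANT FEEDBACK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines all moments of inertia for which the relative equilibrium of a rigid satellite can be locally stabilized by magnetorquers with a time-invariant state feedback. The orbit is circular, the geomagnetic field is constant and normal to the orbit, and the gravity gradient torque is included. The linearized system is never stabilizable. We prove that a continuous stabilizer nevertheless exists, with exactly two exceptions: a spherical inertia tensor, and a flat body in the orbital plane whose moment about the vertical is at least $(3+\sqrt{13})/2$ times its moment about the flight direction. In these cases even local asymptotic controllability fails. In all other cases a H\"older continuous feedback gives exponential convergence. We also characterize the bodies that admit a smooth stabilizer, and those whose quadratic approximation admits a homogeneous one.
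\end{abstract}

\section{Introduction}

A controllable nonlinear system need not be stabilizable by a continuous function of its state~\cite{Br}. A standard example is the attitude of a rigid spacecraft with two body-fixed control torques~\cite{BI}. Such systems are usually treated with time-varying feedback~\cite{Co,CR,ZG} or discontinuous feedback~\cite{Gr}. On the other hand, continuous nonsmooth feedback sometimes stabilizes a system whose linearization has an unstable uncontrollable mode~\cite{Ka,CP}.

This paper concerns a satellite controlled by magnetorquers, whose torque is always orthogonal to the geomagnetic field. Available results on three-axis magnetic control, such as~\cite{Bh,LA,MWZ}, exploit the variation of the field along the orbit, and the linear controllability conditions of~\cite{Ya} exclude the magnetic equator. For an equatorial orbit with a constant field, Yevgenieva, Zuyev and Kalosha~\cite{YZK} showed that the linearization at the relative equilibrium is uncontrollable, whereas the nonlinear model is small-time locally controllable if $I_1\ne I_2+I_3$ and $I_2\ne I_3$. They left the design of stabilizers open. Under their assumptions, the general theory of Coron~\cite{Co} provides a time-periodic stabilizer.

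We ask which mass distributions allow one to dispense with time dependence altogether, and give a complete local answer. It includes all the bodies of~\cite{YZK}, even those whose pitch motion is exponentially unstable. It also includes all non-spherical bodies with $I_2=I_3$, and the flat bodies up to a sharp threshold.

We use homogeneous Lyapunov functions~\cite{Ro} and the addition of integrators~\cite{CP}. However, for an open set of inertia tensors, the quadratic approximation of the model has no continuous homogeneous stabilizer. Thus the satellite exhibits a phenomenon known from the examples of Sepulchre and Aeyels~\cite{SA}. The main new step is a feedback that is periodic in the logarithm of the size of the state. It stabilizes Brockett's integrator with an unstable linear drift and an arbitrary quadratic term (Lemma~\ref{lem:main}).

\section{Mathematical model}

We use the model of~\cite{YZK}. Vectors are written in the principal frame $(e_1,e_2,e_3)$ of the body, whose inertia tensor is $I=\operatorname{diag}(I_1,I_2,I_3)$, $I_j>0$. The right-handed orbital frame consists of the orbit normal $\eta_1$, the tangent $\eta_2$ and the vertical $\eta_3$. The absolute angular velocity $\omega$ and the attitude obey
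\begin{equation}\label{sys}
I\dot\omega+\omega\times I\omega=\beta\,u\times\eta_1+3\omega_0^2\,\eta_3\times I\eta_3,\qquad
\dot\eta_j=\eta_j\times(\omega+\omega_0\eta_1),
\end{equation}
where $u\in\R^3$ is the control and $\beta,\omega_0$ are nonzero constants. Near the relative equilibrium $x_e$, given by $\eta_j=e_j$ and $\omega=-\omega_0e_1$, the state is $x=(\omega,q)\in\R^6$, where $q$ is the vector part of the attitude quaternion.

Turning both frames by $\pi$ about their third axes changes the sign of $\omega_0$. After a choice of units we may therefore assume $\omega_0=-1$ and $\beta=I_1=1$. We put
\[
a=\frac{I_1-I_2}{I_1},\quad b=\frac{I_1-I_3}{I_1},\quad \sigma=a-b,\quad
\kappa=\frac{a+b-1}2,\quad c=\frac32(a+b-\sigma^2).
\]
Thus $\sigma$ has the sign of $I_3-I_2$, and $\kappa=0$ means $I_1=I_2+I_3$. For $y,v\in\R^2$ we write
\[
y\wedge v=y_1v_2-y_2v_1,\quad Q=ay_1^2+by_2^2,\quad \gamma=\sqrt{1-|y|^2},\quad m=\frac1{1+\gamma}.
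\]

\begin{lemma}\label{lem:form}
There are analytic coordinates $\xi=(\theta,p,y,v)\in\R\times\R\times\R^2\times\R^2$ centered at $x_e$ in which system~\eqref{sys} reads
\begin{equation}\label{exact}
\dot\theta=\frac{p+Q}{1-Q}+\hat\kappa(y)\,y\wedge v,\qquad
\dot p=\tfrac32D_1\sin2\phi+3D_2\cos2\phi,\qquad \dot y=v,\qquad \dot v=w.
\end{equation}
Here $\hat\kappa(y)=\kappa+O(|y|^2)$ is analytic, $\phi=\theta+\chi(y)$, and
\begin{align*}
\chi&=\int_0^1\frac{\sigma y_1y_2\,t\,dt}{(1-t^2Q)\sqrt{1-t^2|y|^2}}
=\sigma y_1y_2\Bigl(\frac12+\frac{|y|^2}8+\frac Q4\Bigr)+O(|y|^6),\\
D_1&=a(1-my_1^2)^2-b(1-my_2^2)^2-\sigma m^2y_1^2y_2^2,\qquad D_2=-my_1y_2(a+b-mQ).
\end{align*}
For $u_1=0$, the map $(u_2,u_3)\mapsto w$ is an affine bijection that depends analytically on $\xi$ and is linear at $\xi=0$.
\end{lemma}

\begin{proof}
Write $\eta_1=(\gamma,y_1,y_2)$, $v=\dot y$ and $p=\langle I\omega,\eta_1\rangle-1$. The vectors $E_{j+1}=e_{j+1}-my_j(e_1+\eta_1)$, $j=1,2$, complete $\eta_1$ to a right-handed orthonormal frame. Define $\phi$ by
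\[
\eta_2=E_2\cos\phi-E_3\sin\phi,\qquad \eta_3=E_2\sin\phi+E_3\cos\phi .
\]
Since $\dot\eta_1=\eta_1\times\omega$, we have $\omega=s\eta_1+\dot\eta_1\times\eta_1$ with $s=\langle\omega,\eta_1\rangle$. Put $K=\operatorname{diag}(0,a,b)$, so that $I=\mathrm{Id}-K$. Then
\[
1+p=s(1-Q)-\gamma(ay_1v_2-by_2v_1)+\sigma y_1y_2\dot\gamma,\qquad \dot\gamma=-\langle y,v\rangle/\gamma .
\]
In particular, $(\phi,p,y,v)$ are local coordinates. The kinematic equations give
$s-1=\langle\dot\eta_3,\eta_2\rangle=\dot\phi+\langle\dot E_3,E_2\rangle=\dot\phi+m\,y\wedge v$. Hence
\[
\dot\phi=\frac{p+Q}{1-Q}+A_y(v),\qquad
A_y(v)=\frac{\gamma(ay_1v_2-by_2v_1)+\sigma y_1y_2\langle y,v\rangle/\gamma}{1-Q}-m\,y\wedge v .
\]
As $A_y(y)=\sigma y_1y_2/(\gamma(1-Q))$, we have $\chi=\int_0^1A_{ty}(y)\,dt$. The analytic one-form $A-d\chi$ therefore vanishes on the radial vector, so it equals $\hat\kappa(y)\,y\wedge dy$ with $\hat\kappa$ analytic. This form is invariant under $y\mapsto-y$, so $\hat\kappa$ is even, and its linear part gives $\hat\kappa(0)=\kappa$. This proves the equation for $\theta=\phi-\chi$.

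The control torque is orthogonal to $\eta_1$, so $\dot p=3\langle\eta_3\times I\eta_3,\eta_1\rangle=3\langle K\eta_3,\eta_2\rangle$. This is the second equation, with $D_1=\langle KE_2,E_2\rangle-\langle KE_3,E_3\rangle$ and $D_2=\langle KE_2,E_3\rangle$. Finally, $w=\dot v$ is affine in $u$ and equals $(u_2/I_3,u_3/I_2)$ at $x_e$.
\end{proof}

We introduce the dilations and the gauge
\[
\delta_s\xi=(s^2\theta,s^2p,sy,sv),\qquad \rho(\xi)=(\theta^2+p^2+y_1^4+y_2^4+v_1^4+v_2^4)^{1/4}.
\]
Dropping terms $O(\rho^4)$ from the first two equations of~\eqref{exact}, we obtain the \emph{quadratic approximation}
\begin{equation}\label{approx}
\dot\theta=p+Q(y)+\kappa\,y\wedge v,\qquad \dot p=3\sigma\theta-c\,y_1y_2,\qquad \dot y=v,\qquad\dot v=w .
\end{equation}
The pitch eigenvalues $\pm\lambda$, where $\lambda=\sqrt{3\sigma}$, are uncontrollable. Hence the linearization is not stabilizable for any $I$.

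\section{Main results}

\begin{definition}
System~\eqref{sys} is \emph{locally asymptotically controllable} if, for every neighborhood $\mathcal U$ of $x_e$, each state close enough to $x_e$ is the initial point of a trajectory, with a locally integrable control, that stays in $\mathcal U$ and tends to $x_e$. A \emph{stabilizer} is a continuous feedback $u=k(x)$, defined near $x_e$ and vanishing there, that makes $x_e$ locally asymptotically stable. Stability and attraction are required of all closed-loop solutions.
\end{definition}

\begin{theorem}\label{th1}
The following statements about system~\eqref{sys} are equivalent.
\begin{enumerate}
\item[(i)] The system is locally asymptotically controllable.
\item[(ii)] There is a stabilizer.
\item[(iii)] There is a stabilizer with $u_1\equiv0$ that is $\frac12$-H\"older continuous, is of class $C^\infty$ outside $x_e$, and ensures, for some $C,\mu>0$ and all $x(0)$ near $x_e$,
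\begin{equation}\label{decay}
|x(t)-x_e|\le Ce^{-\mu t}|x(0)-x_e|^{1/2},\qquad t\ge0 .
\end{equation}
\item[(iv)] Neither of the following conditions holds:
\begin{align}
&I_1=I_2=I_3;\label{sphere}\\
&I_1=I_2+I_3\quad\text{and}\quad I_3\ge\tfrac{3+\sqrt{13}}2\,I_2 .\label{flat}
\end{align}
\end{enumerate}
\end{theorem}

{\em Remark.} No ordering of the $I_j$ is assumed, so every alignment of the principal axes with the orbital ones is covered. For example, a uniform rectangular plate in the orbital plane can be stabilized exactly when its length along the orbit is less than $1.817\ldots$ times its height.

The exponent in~\eqref{decay} cannot be replaced by any $\alpha>\frac12$, whatever controls are used. Indeed, $z=\lambda\theta+p$ satisfies $\dot z=\lambda z+O(|\xi|^2)$ with $\operatorname{Re}\lambda\ge0$. Such an estimate would give $|z(0)|\le C\int_0^\infty|\xi|^2dt=O(|\xi(0)|^{2\alpha})$, which is false on the $p$-axis.

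The next two results show when a simpler feedback is available.

\begin{theorem}\label{th2}
System~\eqref{sys} has a stabilizer of class $C^1$ if and only if $I_2\ge I_3$ and \eqref{sphere} fails. In this case it has one of class $C^\infty$.
\end{theorem}

\begin{theorem}\label{th3}
The quadratic approximation~\eqref{approx} is asymptotically stabilizable by a continuous feedback with $w(\delta_s\xi)=s\,w(\xi)$ for all $s>0$ if and only if $\sigma<0$ or
\begin{equation}\label{indef}
16\,\sigma ab<3(a+b-\sigma^2)^2 .
\end{equation}
\end{theorem}

For instance, all tensors near $I=\operatorname{diag}(10,2,9)$ describe physical bodies that satisfy (iv) and the assumptions of~\cite{YZK}, but violate the conditions of Theorems~\ref{th2} and~\ref{th3}.

\section{Construction of the feedback: Proof of Theorem~\ref{th1}, sufficiency}\label{sec:suff}

The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are clear. In this section we prove (iv)$\Rightarrow$(iii).

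Give each coordinate of $\R^n$ a weight $r_i\in\{1,2\}$, and put $\delta_sx=(s^{r_i}x_i)$ and $\rho(x)=(\sum x_i^{4/r_i})^{1/4}$. Controls have weight $1$. Let $\Gamma$ be either the group $(0,\infty)$ or its subgroup $\Lambda^{\mathbb Z}$, $\Lambda>1$. In both cases $(\R^n\setminus\{0\})/\Gamma$ is a compact manifold.

\begin{definition}
A continuous function $g$ has \emph{degree} $j$ if $g\circ\delta_s=s^jg$ for all $s\in\Gamma$. A vector field $F(x)$ is a \emph{$\Gamma$-field}, and $\dot x=F(x,\nu)$ is a \emph{$\Gamma$-system}, if each component $F_i$ has degree $r_i$. A $\Gamma$-system is \emph{$\Gamma$-stabilizable} if some feedback of degree $1$ makes the origin asymptotically stable.
\end{definition}

By scaling, this stability is global. A $(0,\infty)$-stabilizable system is $\Lambda^{\mathbb Z}$-stabilizable for every $\Lambda$. The following lemma is standard for $\Gamma=(0,\infty)$, see~\cite{Ro,CP}. We give a proof that also covers the discrete group.

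\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] An asymptotically stable $\Gamma$-field $F$ has a Lyapunov function $V\in C^1$ of degree $4$ with $V\ge c_0\rho^4$ and $\nabla V\cdot F\le-c_0\rho^4$, $c_0>0$. Every $\Gamma$-field that is uniformly close enough to $F$ on $\{\rho\le1\}$ is asymptotically stable. A $\Gamma$-stabilizable system has a stabilizing feedback of degree $1$ that is $C^\infty$ outside the origin.
\item[(b)] If $\dot x=F(x,\nu)$ is $\Gamma$-stabilizable, then so is $\dot x=F(x,\nu)$, $\dot\nu=w$.
\item[(c)] A $\Gamma$-field $(F_1(x_1),F_2(x_1,x_2))$ is asymptotically stable if $F_1$ and $F_2(0,\cdot)$ are.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Kurzweil's theorem~\cite{Ku}, a globally asymptotically stable continuous field has a smooth, proper, positive definite function $V_0$ with $\nabla V_0\cdot F<0$ outside the origin. Take a smooth nondecreasing function $\psi$ that equals $0$ near $0$ and $1$ near $\infty$, with $\psi'(V_0)>0$ on a compact set meeting every nonzero $\Gamma$-orbit. Following Rosier~\cite{Ro}, put
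\[
V(x)=\int_\Gamma s^{-4}\psi(V_0(\delta_sx))\,d_\Gamma s,
\]
where $d_\Gamma s$ is $ds/s$ or the counting measure. Locally in $x\neq0$, the integrand depends on $x$ only for $s$ in a compact set. Hence, outside the origin, $V$ is smooth and positive and $\nabla V\cdot F<0$. It has degree $4$, so $\partial_iV=O(\rho^{4-r_i})$ and $V\in C^1$. Compactness of the quotient gives the two bounds, and the same $V$ serves for nearby fields. For the last assertion, let $k$ be a stabilizing feedback and approximate $k/\rho$ uniformly by a smooth function on the quotient.

For (b) and (c) we use another consequence of compactness. Let $g$ and $h\ge0$ have the same degree, and let $g<0$ at the nonzero zeros of $h$. Then $g-Lh<0$ outside the origin for large $L$.

(b) Let $k$ and $V$ be as in (a), with $|k|\le M\rho$, $M>0$. Take a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, with $|\psi'|\le2$. Put
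\[
e(x,\nu)=\nu-\psi\Bigl(\frac{|\nu|}{4M\rho(x)}\Bigr)k(x),\qquad e(0,\nu)=\nu,\qquad W=V(x)+|e|^4 .
\]
Outside the origin, $e$ is smooth and $\|\partial_\nu e-\mathrm{Id}\|\le\frac12$. Moreover, $e=0$ exactly when $\nu=k(x)$. Thus $W$ is positive definite, and $\nabla_\nu W$ vanishes only where $\nu=k(x)$. At such nonzero points $\nabla_xW\cdot F=\nabla V\cdot F<0$. The feedback $w=-L\rho(x,\nu)^{-2}\nabla_\nu W$ has degree $1$ and gives $\dot W<0$ for large $L$.

(c) Use $LV_1(x_1)+V_2(x_2)$, with $V_1,V_2$ from (a) and $L$ large.
\end{proof}

\begin{lemma}\label{lem:main}
Let $\lambda>0$, and let $P$ be any quadratic form on $\R^2$. The system
\begin{equation}\label{heis}
\dot y=\nu,\qquad \dot z=\lambda z+P(y)+y\wedge\nu,\qquad y,\nu\in\R^2,\quad z\in\R,
\end{equation}
with weight $1$ for $y$ and $2$ for $z$, is $\Lambda^{\mathbb Z}$-stabilizable for some $\Lambda>1$. If $P$ takes both signs, it is $(0,\infty)$-stabilizable.
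\end{lemma}

\begin{proof}
Linear changes of $y$ and $\nu$ with determinant $1$ preserve $y\wedge\nu$. They reduce $P$ to one of three forms.

\emph{1) $P=d\,y_1y_2$ with $d\ge0$.} We show that every $\Lambda>1$ is admissible. Put $L=\lambda+d$ and $\zeta=z-y_1y_2$. Then
\[
\dot y_1=\nu_1,\qquad \dot\zeta=\lambda\zeta+y_2(Ly_1-2\nu_1).
\]
For the moment, regard $y_2$ as a control of this planar system. Let
\[
r=(y_1^4+\zeta^2)^{1/4},\qquad h=\frac{y_1}r\in[-1,1],\qquad N=3+\sin\frac{2\pi\ln r}{\ln\Lambda},
\]
and apply the following feedback of degree $1$:
\begin{equation}\label{law}
\nu_1=\tfrac L2\,y_1+L(r-Ny_1),\qquad y_2=-N\zeta/r .
\end{equation}
It gives $\dot y_1=rL\bigl(\frac h2+1-Nh\bigr)$ and $\dot\zeta=\zeta\bigl(\lambda+2LN(1-Nh)\bigr)$. Since $\zeta^2=r^4(1-h^4)$, we obtain
\begin{align}
\dot r/r&=\tfrac12(\lambda+dh^4)+L(1-Nh)\bigl(h^3+N(1-h^4)\bigr),\label{req}\\
\dot h&=(1-h^4)\bigl[\tfrac d2h+L(1-Nh)^2\bigr].\label{heq}
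\end{align}
This is a smooth system for $(h,\ln r)$ on the compact cylinder $[-1,1]\times\R/(\ln\Lambda)\mathbb Z$. At $h=\pm1$ we have $\dot r/r=\frac L2-L(N\mp1)\le-\frac L2$. Hence there is $h_0<1$ such that $\dot r/r\le-L/4$ for $|h|\ge h_0$. The square bracket in~\eqref{heq} is positive for $h\le0$ and nonnegative for $h>0$, so $h$ is nondecreasing.

The time interval that a solution spends in $\{|h|\le h_0\}$ has uniformly bounded length. Otherwise, by compactness, some solution stays in this set forever, and its limit set contains a solution with constant $h$. The bracket in~\eqref{heq} vanishes along the latter, which forces $d=0$ and $Nh\equiv1$. But then $\dot r/r\equiv\lambda/2$ by~\eqref{req}, so $N$ is not constant. This is a contradiction.

Since $\dot r/r$ is bounded, it follows that $r(t)\le Ce^{-Lt/4}r(0)$. Keeping $\nu_1$ as in~\eqref{law} and applying Lemma~\ref{lem:tools}(b) to $y_2$, we stabilize~\eqref{heis}. If $d>0$, the same proof works with $N\equiv3$ and $\Gamma=(0,\infty)$.

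\emph{2) $P$ has rank one.} We can arrange $P=\pm\varepsilon y_1^2$ with $\varepsilon$ arbitrarily small. The claim follows from the case $P=0$ and Lemma~\ref{lem:tools}(a).

\emph{3) $P=\lambda k|y|^2$ with a constant $k\ne0$.} We reduce this case to $P=0$ by a spiral change of variables. The trajectories of~\eqref{heis} are the curves on whose velocity the form $\alpha=dz-y\wedge dy$ takes the value $\lambda(z+k|y|^2)$. Identify $y$ with $y_1+iy_2$. For $y\ne0$, introduce logarithmic coordinates on the Heisenberg group (cf.~\cite{BFP}):
\[
z+i|y|^2=e^{T+i\vartheta},\quad 0<\vartheta<\pi,\qquad \varphi=\arg y+\vartheta .
\]
Then $\alpha=z\,dT-|y|^2d\varphi$. Define $\Psi_k:(y,z)\mapsto(y',z')$ by
\[
T'=T,\qquad \cot\vartheta'=\cot\vartheta+k,\qquad \varphi'=\varphi+kT .
\]
In the original variables,
\[
y'=y\,J\,|J|^{-1/2}e^{ikT},\qquad z'=|J|\,(z+k|y|^2),\qquad J=\frac{z+i|y|^2}{z+(k+i)|y|^2}.
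\]
These expressions are smooth on all of $\R^3\setminus\{0\}$. So $\Psi_k$ is a diffeomorphism of this set, with inverse $\Psi_{-k}$. It preserves $z^2+|y|^4$ and commutes with $\delta_\Lambda$ for $\Lambda=e^{\pi/|k|}$. Since $|y'|^2=|J||y|^2$,
\[
\Psi_k^*\alpha=z'\,dT-|y'|^2(d\varphi+k\,dT)=|J|\,\alpha .
\]
Let $F'$ be the closed-loop field given by case 1) for $P=0$ and this $\Lambda$. Let $F$ be its pullback by $\Psi_k$, with $F(0)=0$. Then $F$ is an asymptotically stable $\Lambda^{\mathbb Z}$-field, and $\alpha(F)=\lambda z'/|J|=\lambda(z+k|y|^2)$. The $y$-component of $F$ is the required feedback.
\end{proof}

\begin{proof}[Proof of (iv)$\Rightarrow$(iii)]
We first show that system~\eqref{approx} is $\Gamma$-stabilizable for some $\Gamma$. There are four cases, and $\Gamma=(0,\infty)$ in the first three.

\emph{1) $\sigma<0$.} One of $a,b$ is nonzero. Suppose $a\ne0$; otherwise exchange the roles of $y_1$ and $y_2$. Consider
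\[
\dot\theta=p+ay_1^2,\qquad \dot p=3\sigma\theta,\qquad y_1=\sqrt{\max(0,-a\theta)} .
\]
The function $p^2-3\sigma\theta^2$ has derivative $6\sigma y_1^4\le0$. Along a nonzero free oscillation $\theta$ takes both signs, so LaSalle's principle gives asymptotic stability. Applying Lemma~\ref{lem:tools}(b) twice, we stabilize the restriction of~\eqref{approx} to $y_2=v_2=0$. It remains to set $w_2=-y_2-v_2$ and use Lemma~\ref{lem:tools}(c).

\emph{2) $\sigma=0$.} Here $c=3a\neq0$ because \eqref{sphere} fails. Substitute $\varepsilon p,\varepsilon y,\varepsilon^2v,\varepsilon^3w$ for $p,y,v,w$, and use the time $\varepsilon t$. System~\eqref{approx} becomes
\[
\dot\theta=p+\varepsilon Q+\varepsilon^2\kappa\,y\wedge v,\qquad \dot p=-c\,y_1y_2,\qquad\dot y=v,\qquad\dot v=w .
\]
For $\varepsilon=0$, the choice $y_1=|\theta+p|^{1/2}$, $y_2=c^{-1}y_1\operatorname{sgn}(\theta+p)$ gives $\dot\theta=p$, $\dot p=-\theta-p$. We apply Lemma~\ref{lem:tools}(b) twice, and then Lemma~\ref{lem:tools}(a) to pass to a small $\varepsilon>0$.

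If $\sigma>0$, the variables $z_\pm=\lambda\theta\pm p$ satisfy
\begin{equation}\label{modes}
\dot z_\pm=\pm\lambda z_\pm+P_\pm(y)+\lambda\kappa\,y\wedge v,\qquad P_\pm=\lambda Q\mp c\,y_1y_2 .
\end{equation}
By Lemma~\ref{lem:tools}(c), it suffices to stabilize the subsystem for $(z_+,y,v)$. The form $P_+$ takes both signs exactly when $c^2>12\sigma ab$, which is~\eqref{indef}.

\emph{3) $\sigma>0$, $\kappa=0$.} Now $a=I_3$, $b=I_2$, $\sigma=a^2-b^2$ and $1-\sigma^2=4ab$. Therefore
\begin{equation}\label{threshold}
\eqref{indef}\iff\sigma<3ab\iff I_3/I_2<(3+\sqrt{13})/2 .
\end{equation}
Since \eqref{flat} fails, there are vectors $d_\pm$ with $P_+(d_\pm)=\mp2\lambda$. Taking $y=|z_+|^{1/2}d_\pm$ for $\pm z_+\ge0$ gives $\dot z_+=-\lambda z_+$. We apply Lemma~\ref{lem:tools}(b) twice.

\emph{4) $\sigma>0$, $\kappa\ne0$.} We apply Lemma~\ref{lem:main} with $z=z_+/(\lambda\kappa)$, $P=P_+/(\lambda\kappa)$ and $\nu=v$, and then Lemma~\ref{lem:tools}(b).

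In each case Lemma~\ref{lem:tools}(a) yields a feedback $w(\xi)$ of degree $1$, smooth outside the origin, and a Lyapunov function $V$ of degree $4$ for~\eqref{approx}. We use this feedback in~\eqref{exact}. The additional terms are $O(\rho^4)$, and $\partial_\theta V,\partial_pV=O(\rho^2)$. Hence $\dot V\le-c_0\rho^4+O(\rho^6)$, and $\rho(\xi(t))\le Ce^{-\mu t}\rho(\xi(0))$ near the origin. Since $C^{-1}|\xi|\le\rho\le C|\xi|^{1/2}$ there, we obtain~\eqref{decay}.

Near the origin, $|w|\le C\rho$, $|\nabla w|\le C/\rho$, and $\rho^2$ is Lipschitz. Consider a segment of length $\ell$. If $\rho\ge\ell^{1/2}$ on it, the gradient bound shows that $w$ varies by $O(\ell^{1/2})$. Otherwise $\rho=O(\ell^{1/2})$ on the whole segment, and the same conclusion holds. Thus $w$ is $\frac12$-H\"older. By Lemma~\ref{lem:form}, it is realized by a control $u=(0,u_2,u_3)$ of the same regularity that vanishes at $x_e$.
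\end{proof}

\section{The exceptional bodies: Proof of Theorem~\ref{th1}, necessity}

\begin{proof}[Proof of (i)$\Rightarrow$(iv)]
Under~\eqref{sphere}, $p$ is a first integral and (i) fails. Assume~\eqref{flat} and put $g=\sqrt{ab}$. Then $a+b=1$, $\sigma^2=1-4g^2$, and $\lambda\ge3g$ by~\eqref{threshold}. The form $P_+$ degenerates when $\lambda=3g$, so we must keep the quartic terms of~\eqref{exact}.

Let $X=\sqrt a\,y_1-\sqrt b\,y_2$ and $Y=\sqrt a\,y_1+\sqrt b\,y_2$. Then
\begin{equation}\label{ident}
2g\,y_1y_2=Q-X^2,\qquad Q-2g^2|y|^2=\sigma XY,\qquad 2g\,y\wedge v=X\dot Y-Y\dot X .
\end{equation}
Put $r^2=|\theta|+|p|+|y|^2$, and denote by $\mathcal R$ any function of the state that is $O\bigl(|X|r^2(r+|v|)+r^6\bigr)$. By Lemma~\ref{lem:form},
\[
D_1=\sigma-XY+O(|y|^4),\qquad D_2=-y_1y_2\Bigl(\frac12+\frac{|y|^2}8-\frac Q4\Bigr)+O(|y|^6).
\]
Thus $\dot p=3(\sigma\theta+\sigma\chi+D_2)+\mathcal R$. The expansion of $\chi$ and~\eqref{ident} give
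\begin{equation}\label{pflat}
\begin{aligned}
\dot p&=\lambda^2\theta-6g^2y_1y_2+\tfrac34y_1y_2\bigl((1+\sigma^2)Q-2g^2|y|^2\bigr)+\mathcal R\\
&=\lambda^2\theta-3g(Q-X^2)+\frac{3\sigma^2}{8g}Q^2+\mathcal R .
\end{aligned}
\end{equation}
Next, regard $\hat\kappa=O(|y|^2)$ as a function of $(X,Y)$, and set
\[
G=-\frac Y{2g}\int_0^X\hat\kappa(X',Y)\,dX' .
\]
Then $G=O(|X||y|^3)$ and $\partial_YG=O(|X||y|^2)$. By~\eqref{ident}, $\hat\kappa\,y\wedge v=\dot G+\mathcal R$, so
\begin{equation}\label{thflat}
\dot\theta-\dot G=(p+Q)(1+Q)+\mathcal R .
\end{equation}

Consider $W=\lambda(\theta-G)+p-\frac12p^2$. We combine~\eqref{pflat} and~\eqref{thflat}, and substitute $\lambda\theta=W-p+\frac12p^2+\lambda G$. This yields
\[
\dot W=\lambda(1-p)W+(\lambda-3g)Q+3gX^2+\frac{3\sigma^2}{8g}Q^2
+\Bigl[\lambda Q^2+(\lambda+3g)pQ+\tfrac32\lambda p^2\Bigr]+\mathcal R .
\]
Here $Q\ge0$ and $3g\le\lambda$. The square bracket is at least $\lambda(Q^2-2|p|Q+\frac32p^2)\ge\frac\lambda5(p^2+Q^2)$. Near the origin $r^2\le C(|W|+|p|+Q)$, so $\mathcal R=o(X^2+p^2+Q^2+W^2)$ as $\xi\to0$. Consequently, on some bounded neighborhood of the equilibrium and for every control,
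\[
\dot W\ge\tfrac\lambda2W\qquad\text{whenever } W>0 .
\]
Every trajectory that starts with $W>0$ leaves this neighborhood. Such initial states exist arbitrarily near $x_e$, so (i) fails.
\end{proof}

\section{Smooth and homogeneous feedback: Proofs of Theorems~\ref{th2} and~\ref{th3}}

\begin{proof}[Proof of Theorem~\ref{th2}]
If $\sigma>0$, the closed-loop linearization has the eigenvalue $\lambda>0$ for every $C^1$ feedback. Case~\eqref{sphere} is excluded by Theorem~\ref{th1}. This proves necessity.

For sufficiency, let $\Phi(\theta,p)\in\R^2$ be smooth, with $\Phi(0)=0$ and $D\Phi(0)=0$, and put $e=y-\Phi$. Then $(\theta,p,e,\dot e)$ are local coordinates for~\eqref{exact}, and the coefficient of $w$ in $\ddot e$ is the identity at the origin. Hence a smooth feedback imposes $\ddot e=-e-\dot e$. A smooth triangular system is locally asymptotically stable if its driving subsystem and its undriven second subsystem are~\cite{Vi}. It therefore suffices to choose $\Phi$ so that the motion of $(\theta,p)$ under the constraint $y=\Phi$ is asymptotically stable. Let $\psi(s)=e^{-1/s}$ for $s>0$ and $\psi(s)=0$ otherwise.

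Suppose $\sigma<0$. Take $\Phi=(\psi(-a\theta),0)$ if $a\ne0$, and $\Phi=(0,\psi(-b\theta))$ otherwise. On the constraint, $y\wedge v=\chi=D_2=0$ and $\theta Q\le0$, while $D_1=\sigma\mp Q$ for the two choices respectively. Thus
\[
\frac d{dt}\bigl(p^2-3\sigma\sin^2\theta\bigr)=-3Q\sin2\theta\,\Bigl(\sigma\frac{1+p}{1-Q}\pm p\Bigr)\le0
\]
near the origin. If the derivative vanishes identically, then $Q\equiv0$ and the motion is a free pendulum oscillation along which $\theta$ does not change sign. Such a motion is trivial, so LaSalle's principle applies.

Suppose $\sigma=0$ and $a=b\neq0$. Then $\phi=\theta$ and $K=a(\mathrm{Id}-e_1e_1^\top)$. In complex notation,
\[
\dot p=-3a\langle\eta_2,e_1\rangle\langle\eta_3,e_1\rangle=-\tfrac32a\operatorname{Im}(e^{2i\theta}y^2).
\]
For a constant $M>0$, put $s=\theta+Mp$ and
\[
\Phi=e^{-i\theta}\bigl[(1+i)\psi(as)+(1-i)\psi(-as)\bigr],\qquad U(s)=3a\bigl(\psi(as)^2-\psi(-as)^2\bigr).
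\]
Note that $sU(s)>0$ for $s\ne0$. On the constraint, $\dot p=-U$, $|y|^2=2|U|/(3|a|)$ and $y\wedge v=-|y|^2\dot\theta$. By~\eqref{exact}, $|\dot\theta-p|\le C_0|U|$ near the origin, with $C_0$ independent of $M$. Hence
\[
\frac d{dt}\Bigl(\frac{p^2}2+\int_0^sU\Bigr)=U(\dot\theta-p)-MU^2\le-(M-C_0)U^2 .
\]
Take $M>C_0$. A motion with $U\equiv0$ has $s\equiv0$ and $p=\dot s=0$, so LaSalle's principle applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
For $\sigma=0$, condition~\eqref{indef} means $a\ne0$, and $p$ is conserved if it fails. For $\sigma>0$, it means that $P_+$ takes both signs. Sufficiency therefore follows from the four cases of Section~\ref{sec:suff} and the last assertion of Lemma~\ref{lem:main}.

It remains to exclude a homogeneous stabilizing feedback $w$ when $\sigma>0$ and $P_+$ is semidefinite. By Lemma~\ref{lem:tools}(a), we may replace $Q$ by $Q\pm\varepsilon|y|^2$ and so assume that $P_+$ is definite. For $|y|=1$ and $\mu>\lambda/2$, let $\xi_\mu(y)$ be the state with this $y$ and
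\[
v=\mu y,\qquad z_\pm=\frac{P_\pm(y)}{2\mu\mp\lambda} .
\]
If $w(\xi_\mu(y))=\mu^2y$, then $t\mapsto\delta_{e^{\mu t}}\xi_\mu(y)$ is an unbounded closed-loop solution by~\eqref{modes}. Hence the map
\[
H_\mu(y)=\frac{\mu^2y-w(\xi_\mu(y))}{\rho(\xi_\mu(y))}
\]
has no zeros on the unit circle, and its winding number does not depend on $\mu$. As $\mu\to\infty$, we have $w(\xi_\mu)=O(\mu)$, so this number is $1$.

As $\mu\downarrow\lambda/2$, the coordinate $z_+$ tends to infinity uniformly in $y$ with a fixed sign, while $z_-,y,v$ stay bounded. Thus $H_\mu$ tends uniformly to the constant $-w(\xi_*)$, where $\xi_*$ is a point of the $z_+$-axis with $\rho(\xi_*)=1$. If $w(\xi_*)\ne0$, the winding number is $0$. If $w(\xi_*)=0$, then $t\mapsto\delta_{e^{\lambda t/2}}\xi_*$ is an unbounded solution. Both alternatives are contradictory.
\end{proof}

\section{Conclusion}

For model~\eqref{sys}, two magnetorquers and a continuous time-invariant feedback give local exponential convergence whenever the equilibrium is locally asymptotically controllable at all. The only exceptions are \eqref{sphere} and~\eqref{flat}. The results are local and assume an exactly normal, constant field. We have not estimated the region of attraction, and for $I_3>I_2$ the decay rate of our construction is limited by the stable pitch eigenvalue. Whether time-invariant feedback can achieve every prescribed rate for this model is not settled here.

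\end{document}
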